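# ON PSEUDO-DIFFERENTIABILITY, ABNORMAL POINTS AND LEGENDRE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Cominetti's second order chain rule for $g\circ F$, where $F$ is a $\mathcal C^2$ mapping between Banach spaces and $g$ is a closed convex function with a weak form of parabolic regularity. The formula for the strong epi-derivative is proved under second order regularity conditions which do not imply metric subregularity. Under one of them, for compact $F$ on a reflexive space, we also compute the weak epilimit, and we replace the weak continuity of the Hessian by a necessary and sufficient condition for Mosco convergence.

*Key words and phrases.* Second order epi-derivatives, Mosco convergence, chain rule, abnormal points, Legendre condition.

## 1. INTRODUCTION

The second order calculus of convex composite functions $g\circ F$ by means of epiconvergence goes back to Rockafellar [18], who treated piecewise linear-quadratic $g$ in finite dimensions. Cominetti [7, Theorem 4.4] carried it to reflexive spaces, where the derivative is a Mosco limit, called a pseudo-derivative. His theorem has four hypotheses: $g$ is locally Lipschitz on its domain, its second derivative can be computed along rays, Robinson's condition [17] holds, and the Hessian of $F$ is weakly continuous.

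Much of the later work concerns the function $g$. General formulas and estimates for lower and upper derivatives are due to Ioffe [9], Penot [16] and Levy [10], and second order regularity to Bonnans, Cominetti and Shapiro [6]; see also [5, 12] for nonconvex $g$. The closest result to ours is that of Mohammadi and Sarabi [15], which builds on [14]. In finite dimensions, they obtain the chain rule for a parabolically regular and parabolically epi-differentiable $g$ that is Lipschitz on its domain, under metric subregularity. We know of no rule of this kind that goes below subregularity, or that decides when the Mosco limit exists for a Hessian which is not weakly continuous.

These two questions are the subject of the paper. We work with a closed convex $g$, not necessarily Lipschitz on its domain, under a hypothesis (P) which is weaker than the corresponding ones in [7] and [15]. The main result, Theorem 4.3, has two aspects.

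First, the usual supremum over the multipliers gives the strong epi-derivative, in arbitrary Banach spaces, under either of two conditions that allow abnormal multipliers. Condition (R1) adds to Robinson's condition the cone of values that the Hessian produces along weakly null oscillations. Condition (R2) requires finite corank, and a negative index at least equal to the corank for each abnormal multiplier. Neither implies subregularity. The index in (R2) cannot be lowered. For mappings from an infinite dimensional Hilbert space to $\mathbb R^m$, (R1) is the weakest sufficient condition that is unaffected by weakly continuous changes of the Hessian.

Second, suppose that (R1) holds and $F$ is a compact mapping on a reflexive space, for instance any $\mathcal C^2$ mapping into $\mathbb R^m$. Call a multiplier *Legendre* if its quadratic form is weakly lower semicontinuous. When there is such a multiplier, the weak epilimit exists and is a maximum over the Legendre multipliers. The pseudo-derivative exists if and only if, in every direction, the supremum over all multipliers is attained at a Legendre one.

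Several ideas are borrowed from the theory of necessary conditions. Discarding non-Legendre multipliers in problems with finite dimensional range is due to Milyutin [13]. Condition (R1) is a relative of Arutyunov's 2-normality [2], and the inequality "index $\ge$ corank" is the openness criterion of Agrachev and his coauthors [1, Chapter 20]. For inverse mapping theorems with Hölder estimates see [3, 8].

## 2. SOME DEFINITIONS AND KNOWN FACTS

Throughout, $X$ and $Y$ are real Banach spaces, $g:X\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex, and $C=\operatorname{dom}g$. The mapping $F:U\to X$ is of class $\mathcal C^2$ on a bounded open neighborhood $U$ of $y\in Y$, and $x=F(y)\in C$. We put $f=g\circ F$ on $U$, $f=+\infty$ elsewhere, and
$$A=DF(y),\qquad Q(h)=D^2F(y)hh .$$
We call $F$ *compact* if $F(U)$ is relatively compact. When $\dim X<\infty$, this holds after shrinking $U$. The closed unit ball of $X$ is $B_X$, the normal cone to $C$ at $x$ is $N_C(x)$, and $\chi$ denotes indicator functions.

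A function $\varphi$ is the *strong* (respectively *weak*) *epilimit* of a family $(\varphi_t)_{t>0}$ if, for all $h$ and all $t_n\downarrow0$,

- $\liminf\varphi_{t_n}(h_n)\ge\varphi(h)$ whenever $h_n$ tends to $h$ strongly (weakly);
- for each real $r>\varphi(h)$, some sequence $h_n$ tending to $h$ strongly (weakly) satisfies $\limsup\varphi_{t_n}(h_n)\le r$.

Mosco convergence means that both epilimits exist and are equal.

We fix $h^*\in Y^*$ and introduce the sets of *multipliers* and of *Legendre multipliers*,
$$\Lambda=\{v^*\in\partial g(x):A^*v^*=h^*\},$$
$$\Lambda^+=\{v^*\in\Lambda:\langle v^*,Q(\cdot)\rangle\text{ is sequentially weakly l.s.c.}\}.$$
Until the end of §4 we assume $\Lambda\ne\emptyset$. Under the hypotheses of [7], this covers every pseudo-gradient $h^*$ of $f$ [7, Theorem 4.2]. The quotients to be studied are
$$\Delta_tf(h)=\frac{f(y+th)-f(y)-t\langle h^*,h\rangle}{t^2/2},\qquad
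\Delta^{v^*}_tg(v)=\frac{g(x+tv)-g(x)-t\langle v^*,v\rangle}{t^2/2}.$$
We say that $f$ is *twice pseudo-differentiable* (at $y$, relative to $h^*$) if $\Delta_tf$ has a Mosco limit vanishing at $0$, and likewise for $g$. Unlike [7], we do not make first order pseudo-differentiability part of this definition. For $v^*\in\partial g(x)$ we write
$$g''_{x,v^*}(v)=\liminf_{t\downarrow0,\ v'\to v}\Delta_t^{v^*}g(v'),\qquad
L(h,v^*)=g''_{x,v^*}(Ah)+\langle v^*,Q(h)\rangle .$$
Note that $g''_{x,v^*}\ge0$ and $g''_{x,v^*}(0)=0$. The statement to be extended is the following.

**Theorem 2.1** (Cominetti). *Let $X,Y$ be reflexive, $g|_C$ locally Lipschitz, $Q$ weakly continuous, and*
$$0\in\operatorname{core}[C-x-AY].\tag{1}$$
*Suppose that, whenever $v\in AY$ and $v^*$ maximizes $\langle\cdot,v\rangle$ on $\partial g(x)$, the function $g$ is twice pseudo-differentiable relative to $v^*$ and*
$$g''_{x,v^*}(v)=\lim_{t\downarrow0}\Delta_t^{v^*}g(v)<\infty.\tag{2}$$
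*Then $\Delta_tf$ Mosco converges to $\max_{v^*\in\Lambda}L(\cdot,v^*)$.*

In place of (2) we shall use the following hypothesis, which involves $F$ only through $x$ and $A$.

**(P)** *For all $h\in Y$, $v^*\in\Lambda$, real $r>g''_{x,v^*}(Ah)$ and $t_n\downarrow0$, there are $h_n\to h$ and a convergent sequence $(w_n)$ in $X$ such that*
$$\limsup\Delta^{v^*}_{t_n}g\big(Ah_n+\tfrac12t_nw_n\big)\le r .$$

For weak limits we also need:

**(W)** *Either $A$ is compact, or $g$ is twice pseudo-differentiable at $x$ relative to every $v^*\in\Lambda$.*

We close the section with the standard lower estimate (compare [7, (32)]).

**Proposition 2.2.** *Let $v^*\in\Lambda$ and $t_n\downarrow0$. If $h_n\to h$, or if $h_n\rightharpoonup h$ and (W) holds, then*
$$\liminf\Delta_{t_n}f(h_n)\ge g''_{x,v^*}(Ah)+\liminf\langle v^*,Q(h_n)\rangle.\tag{3}$$

*Proof.* Put $v_n=[F(y+t_nh_n)-x]/t_n$. As $(h_n)$ is bounded, Taylor's formula gives $v_n=Ah_n+\frac12t_nQ(h_n)+o(t_n)$. Hence
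$$\Delta_{t_n}f(h_n)=\Delta_{t_n}^{v^*}g(v_n)+\langle v^*,Q(h_n)\rangle+o(1).$$
The sequence $v_n$ tends weakly to $Ah$, and strongly if $h_n\to h$ or $A$ is compact. In each case (3) follows. $\square$

## 3. SECOND ORDER REGULARITY CONDITIONS

An oscillation of the variable may have no effect on $F$ at first order and still move it at second order. Let us describe the displacements so obtained. Let $\tau$ be the topology on $Y$ defined by the seminorms $|\langle y^*,\cdot\rangle|$, $y^*\in Y^*$, and $\|DF(z)\,\cdot\,\|$, $z\in U$.

**Definition 3.1.** For $M>0$, $K_M$ is the set of strong limits of $Q(k_i)$ along nets with $\|k_i\|\le M$ that $\tau$-converge to $0$. The *oscillation cone* is $K=\bigcup_MK_M$.

For finitely many forms on a Hilbert space, $K$ is generated by the joint essential numerical range, whose convexity is known [11].

**Proposition 3.2.**

(a) *$K_M$ is closed and bounded, $s^2K_M=K_{sM}$ for $s>0$, and $K_M+K_{M'}\subset K_{M+M'}$. Thus $K$ is a convex cone containing $0$.*

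(b) *If $Y$ is reflexive, $q\in K$ and $h\in Y$, there is a sequence $k_n\rightharpoonup0$ with $Ak_n\to0$ and $Q(h+k_n)\to Q(h)+q$.*

(c) *If $F$ is compact, then $A$ is compact, and $\langle v^*,Q(\cdot)\rangle$ is sequentially weakly l.s.c. for every $v^*\in X^*$ which is nonnegative on $K$.*

*Proof.* For fixed $k$, the operator $D^2F(y)k$ is the norm limit of $[DF(y+sk)-A]/s$ as $s\to 0$. Therefore
$$\|D^2F(y)kk_i\|\to0\quad\text{for every bounded $\tau$-null net }(k_i).\tag{4}$$

(a) Only the inclusion needs proof. Take $q\in K_M$, $q'\in K_{M'}$, $\varepsilon>0$ and a convex $\tau$-neighborhood $V$ of $0$. Choose $k\in V/2$ with $\|k\|\le M$ and $\|Q(k)-q\|\le\varepsilon$. By (4) we can then choose $k'\in V/2$ with $\|k'\|\le M'$, $\|Q(k')-q'\|\le\varepsilon$ and $\|D^2F(y)kk'\|\le\varepsilon$. Now $k+k'\in V$ and $\|Q(k+k')-q-q'\|\le4\varepsilon$.

(b) Let $q\in K_M$. By (4), the origin lies in the weak closure of each set
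$$S_n=\{k:\ \|k\|\le M,\ \|Ak\|\le1/n,\ \|Q(h+k)-Q(h)-q\|\le1/n\}.$$
In a reflexive space, every point in the weak closure of a bounded set is the weak limit of a sequence from that set. Take a weakly null sequence in each $S_n$. Together these lie in a separable reflexive subspace, whose bounded sets are weakly metrizable. We may thus select $k_n\in S_n$ with $k_n\rightharpoonup0$.

(c) On the unit ball, $DF(z)k$ and $Q(k)$ are the uniform limits of $[F(z+sk)-F(z)]/s$ and $[F(y+sk)+F(y-sk)-2x]/s^2$. So $DF(z)$ and $Q$ send bounded sets to relatively compact sets. If $k_n\rightharpoonup0$, it follows that $(k_n)$ is $\tau$-null and that the relatively compact sequence $Q(k_n)$ has all its cluster points in $K$. Hence $\liminf\langle v^*,Q(k_n)\rangle\ge0$, and we conclude by expanding $Q(h+k_n)$. $\square$

We shall consider three regularity conditions.

**(R1)** $\ 0\in\operatorname{core}[C-x-AY-K]$, *that is,* $X=\mathbb R_+(C-x)-AY-K$.

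**(R2)** *$AY$ has finite codimension $d$, and for each nonzero $u^*\in N_C(x)\cap\ker A^*$ the form $\langle u^*,Q(\cdot)\rangle$ is negative definite on some $d$-dimensional subspace of $\ker A$.*

**(R3)** *$g|_C$ is Lipschitz near $x$, and $\operatorname{dist}(z,F^{-1}(C))\le m\operatorname{dist}(F(z),C)$ for some $m>0$ and all $z$ near $y$.*

Robinson's condition (1) implies (R1), and (R3) is the assumption of [15]. To exploit (R1), let
$$C_M=\{c:\|c-x\|\le M,\ g(c)\le g(x)+M\},$$
$$D_M=\{\sigma(c-x)-Ab-q:\ 0\le\sigma\le M,\ c\in C_M,\ \|b\|\le M,\ q\in K_M\}.$$
We have $D_M+D_{M'}\subset D_{M+M'}$, and (R1) says that the sets $D_M$ cover $X$. By Baire's theorem some $\overline{D_M}$ contains a ball. The opposite of its center belongs to some $D_{M'}$, so $\overline{D_{M+M'}}$ contains a ball centered at $0$. Adding this ball to itself repeatedly, we get
$$\text{(R1)}\ \Longrightarrow\ B_X\subset\overline{D_M}\ \text{ for some }M.\tag{5}$$
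Under (1), the same holds with $q=0$ in the definition of $D_M$.

The chain rule will only need the following consequence of these conditions.

**(S)** *There are $\kappa,\eta>0$ such that, whenever $\|z-y\|\le\eta$, $u\in C$ and $\rho:=\|F(z)-u\|\le\eta$, some $z'\in U$ satisfies*
$$\|z'-z\|\le\kappa\sqrt\rho,\qquad\|F(z')-u\|\le\kappa\rho,\qquad f(z')\le g(u)+\kappa\rho.$$

Although the point may move by $\sqrt\rho$, the value increases only by a multiple of $\rho$. We say that (S) holds *linearly* if $\sqrt\rho$ can be replaced by $\rho$.

**Theorem 3.3.** *Each of (R1), (R2), (R3) implies (S). Under (1) or (R3), (S) holds linearly.*

*Proof.* Under (R3), take $z'\in F^{-1}(C)$ with $\|z'-z\|\le2m\rho$ and use the Lipschitz properties of $F$ and $g|_C$. In the other cases we iterate a correction step.

Let $\|z-y\|\le\eta_0$, $u\in C$, $\omega=F(z)-u$ and $0<\rho=\|\omega\|\le\eta_0$. Given $\sigma\in[0,M]$, $c\in C_M$ and $b,k\in Y$ of norm at most $M$, put
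$$z_1=z+\rho b+\sqrt{2\rho}\,k,\qquad u_1=u+\rho\sigma(c-u).$$
For fixed $M$ and small $\eta_0$ we have $\rho\sigma\le1$, $\|u-x\|\le1$ and $g(u)\ge g(x)-1$. Hence $u_1\in C$ and, with $M'=M(M+3)$,
$$\|z_1-z\|\le M'\sqrt\rho,\qquad\|u_1-u\|\le M'\rho,\qquad g(u_1)\le g(u)+M'\rho.\tag{6}$$
Since $D^2F$ is continuous at $y$, Taylor's formula at $z$ yields
$$F(z_1)-u_1=\omega+\sqrt{2\rho}\,DF(z)k-\rho\,[\sigma(c-x)-Ab-Q(k)]+o(\rho),\tag{7}$$
where $o(\rho)/\rho\to0$ as $\eta_0\to0$, uniformly in all the data.

It suffices to find $M$, $\eta_0$ and $\theta<1$ for which the data can always be chosen so that
$$\|F(z_1)-u_1\|\le\theta\rho.\tag{8}$$
Indeed, take $\eta$ with $\eta+M'\sqrt\eta/(1-\sqrt\theta)\le\eta_0$ and iterate, stopping if the residual vanishes. The residuals are at most $\theta^j\rho$. By (6), the iterates $z_j$ stay within $\eta_0$ of $y$ and converge to a point $z'$, with $u_j\to F(z')$. Summing (6) and using the lower semicontinuity of $g$ gives (S). If $k=0$ at every step, we get the linear version.

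*The case (R1).* Take $M$ as in (5), and an element $\sigma(c-x)-Ab-q$ of $D_M$ within $1/8$ of $\omega/\rho$. By Definition 3.1 there is $k$ with
$$\|k\|\le M,\qquad\|Q(k)-q\|\le1/8,\qquad\sqrt{2\rho}\,\|DF(z)k\|\le\rho/8 .$$
For small $\eta_0$, (7) gives (8) with $\theta=1/2$. Under (1) we may take $q=0$ and $k=0$.

*The case (R2).* If $d=0$ then (1) holds, so let $d\ge1$. Being an operator range of finite codimension, $AY$ is closed. Let $E$ be a complement, with a scalar product $(\cdot|\cdot)$ and norm $|\cdot|$, and let $\Pi$ be the projection onto $E$ along $AY$. We give $X$ the equivalent norm $\|w-\Pi w\|+|\Pi w|$.

We claim that there are $M_0,\delta>0$ with the following property. For every $z$ near $y$ and every unit vector $e\in E$, there exist $c\in C_{M_0}$, $k$ with $\|k\|\le M_0$, and $\alpha\ge0$ such that
$$DF(z)k=-\alpha e,\qquad(e|a)\ge\delta,\quad\text{where }a=\Pi\big(c-x-Q(k)\big).\tag{9}$$
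By compactness, it is enough to treat $e$ near a given unit vector $e_0$. The functional $u^*=(e_0|\Pi\,\cdot)$ is a nonzero element of $\ker A^*$. If $u^*\notin N_C(x)$, take $k=0$ and a fixed $c\in C$ with $\langle u^*,c-x\rangle>0$.

Otherwise take $c=x$, and let $n_1,\dots,n_d$ be a basis of the subspace given by (R2). As $z\to y$, the operators $(I-\Pi)DF(z):Y\to AY$ converge in norm to the surjection $A$, so they are uniformly open. Since $An_i=0$, their kernels contain vectors $n_i(z)\to n_i$. The linear map $\xi\mapsto DF(z)\sum\xi_in_i(z)$ sends $\mathbb R^d$ into $E$, and $\dim E/\mathbb Re=d-1$. Some unit vector $\xi$ is therefore sent into $\mathbb Re$, and into $-\mathbb R_+e$ after a change of sign. The vector $k=\sum\xi_in_i(z)$ is uniformly close to $\sum\xi_in_i$. Hence $-(e|\Pi Q(k))$ has a positive lower bound for $(z,e)$ near $(y,e_0)$. This proves the claim.

Let $M_1$ be a uniform bound for $|a|$, and put $\gamma=\delta^2/(\delta^2+M_1^2)$. Write $\Pi\omega=\beta e$ with $|e|=1$ and $0\le\beta\le\rho$, and take $c,k,\alpha$ as in (9). Let $\sigma\in[0,1/\delta]$ solve
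$$\alpha\sqrt{2\rho\sigma}+\rho\sigma\delta=\gamma\beta .$$
By the open mapping theorem there is a uniformly bounded $b$ with
$$Ab=(I-\Pi)\big[\sigma(c-x-Q(k))-\omega/\rho\big].$$
We perform the step with $\sigma$, $c$, $b$ and $\sqrt\sigma\,k$, which are admissible for a fixed $M$. Apart from the remainder, the right side of (7) becomes
$$(1-\gamma)\beta e-\rho\sigma(a-\delta e).$$
Here $(e|a-\delta e)\ge0$, $|a-\delta e|\le|a|\le M_1$ and $\rho\sigma\le\gamma\beta/\delta$. So the squared norm of this vector is at most
$$(1-\gamma)^2\beta^2+\gamma^2\beta^2M_1^2/\delta^2=(1-\gamma)\beta^2\le(1-\gamma)\rho^2 .$$
Thus (8) holds for any $\theta\in(\sqrt{1-\gamma},1)$ and small $\eta_0$. $\square$

**Example 1.** Let $H\ne\{0\}$ be a Hilbert space, $Y=\mathbb R\times H$, $y=0$, $g=\chi_{\mathbb R_-}$ and $F(s,k)=s^4-\|k\|^2$. Then (R2) holds, and so does (R1) if $\dim H=\infty$. The point $(s,0)$ has residual $s^4$, while its distance to $F^{-1}(C)$ is of order $s^2$. So subregularity fails, already in $\mathbb R^2$, and the square root in (S) cannot be improved.

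**Example 2.** Let $Y=\ell^2(\mathbb N\times\mathbb N)$, $X=\ell^1$, $y=0$ and $F(z)_i=\sum_j(-1)^jz_{ij}^2$. Vectors supported in the columns $j=2n,2n+1$, with $n\to\infty$, show that $K=X$. Hence (R1) holds for every $g$ finite at $0$, although $A=0$ has infinite corank.

## 4. CHAIN RULES

Fix $h\in Y$ and $t_n\downarrow0$, and define
$$\Gamma_n(h',w')=\frac{g\big(x+t_nAh'+\frac12t_n^2w'\big)-g(x)-t_n\langle h^*,h'\rangle}{t_n^2/2},$$
$$\psi(w)=\inf\{\limsup\Gamma_n(h_n,w_n):\ h_n\to h,\ w_n\to w\}.$$
Compound quotients of this type come from [9, 16, 10]. The function $\psi$ will play the role that the parabolic derivative has in [7].

**Proposition 4.1.** *The function $\psi$ is convex, l.s.c. and never $-\infty$. For $\sigma\ge0$, $c\in C$ and $b\in Y$,*
$$\psi\big(w+\sigma(c-x)-Ab\big)\le\psi(w)+\sigma\big(g(c)-g(x)\big)-\langle h^*,b\rangle.\tag{10}$$
*If $\psi\not\equiv+\infty$, the slope of every continuous affine minorant of $\psi$ belongs to $\Lambda$. If (P) holds, then*
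$$\inf_w\,[\psi(w)-\langle v^*,w\rangle]=g''_{x,v^*}(Ah)\qquad(v^*\in\Lambda),\tag{11}$$
$$\psi(w)=\sup_{v^*\in\Lambda}\,[g''_{x,v^*}(Ah)+\langle v^*,w\rangle]\qquad(w\in X).\tag{12}$$

*Proof.* For $v^*\in\Lambda$ we have
$$\Gamma_n(h',w')=\Delta_{t_n}^{v^*}g\big(Ah'+\tfrac12t_nw'\big)+\langle v^*,w'\rangle .$$
This gives the inequality $\ge$ in (11), so $\psi>-\infty$. Hypothesis (P) is the opposite inequality. Moreover $\psi$ is a section of the strong upper epilimit of the convex functions $\Gamma_n$, hence convex and l.s.c. (see [4]).

To prove (10), take $h_n\to h$ and $w_n\to w$ with $\limsup\Gamma_n(h_n,w_n)<\infty$, and put $u_n=x+t_nAh_n+\frac12t_n^2w_n$. Let
$$h_n'=h_n+\tfrac12t_nb,\qquad w'_n=w_n+\sigma(c-u_n)-Ab .$$
The argument of $g$ in $\Gamma_n(h_n',w_n')$ is $u_n+\frac12t_n^2\sigma(c-u_n)$. By convexity, for large $n$,
$$\Gamma_n(h'_n,w'_n)\le\Gamma_n(h_n,w_n)+\sigma\big(g(c)-g(u_n)\big)-\langle h^*,b\rangle .$$
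As $\liminf g(u_n)\ge g(x)$, we obtain (10).

Suppose $\psi(w)<\infty$ and $v^*$ is the slope of an affine minorant. Replacing $(\sigma,b)$ in (10) by $(s,sb)$ and letting $s\to\infty$ gives
$$\langle v^*,c-x-Ab\rangle\le g(c)-g(x)-\langle h^*,b\rangle\qquad(c\in C,\ b\in Y),$$
which means that $v^*\in\Lambda$. If $\psi$ is proper, it is the supremum of its affine minorants, and (12) follows from (11). If $\psi\equiv+\infty$, (11) shows that both sides of (12) are $+\infty$. $\square$

We next turn values of $\psi$ into recovery sequences for $f$.

**Proposition 4.2.** *Assume (S), and let $r\in\mathbb R$.*

(a) *If $r>\psi(Q(h))$, there is $h_n'\to h$ with $\limsup\Delta_{t_n}f(h_n')\le r$.*

(b) *If $Y$ is reflexive and $r>\psi(Q(h)+q)$ for some $q\in K$, there is $h_n'\rightharpoonup h$ with $\limsup\Delta_{t_n}f(h_n')\le r$.*

(c) *If (S) holds linearly and $r>\psi(w)$, there is $h_n'\to h$ with*
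$$\limsup\Delta_{t_n}f(h_n')\le r+\kappa(1+\|h^*\|)\,\|w-Q(h)\| .$$

*Proof.* In (a) and (c) let $k_n=0$. In (b) take $k_n$ from Proposition 3.2(b), passing to a subsequence of $(k_n)$ so that $\|Ak_n\|\le t_n^2$. Put $w=Q(h)$ in (a) and $w=Q(h)+q$ in (b). Choose $h_n\to h$ and $w_n\to w$ with $\limsup\Gamma_n(h_n,w_n)<r$, and set
$$z_n=y+t_n(h_n+k_n),\qquad u_n=x+t_nAh_n+\tfrac12t_n^2w_n,\qquad\rho_n=\|F(z_n)-u_n\| .$$
For large $n$ we have $u_n\in C$, and
$$F(z_n)-u_n=\tfrac12t_n^2\,[Q(h+k_n)-w]+o(t_n^2).$$
Let $z_n'=y+t_nh_n'$ be given by (S). Then
$$\Delta_{t_n}f(h'_n)\le\Gamma_n(h_n,w_n)+\frac{2\kappa\rho_n}{t_n^2}-\frac2{t_n}\langle h^*,h_n'-h_n\rangle.\tag{13}$$

In (a) and (b) we have $\rho_n=o(t_n^2)$. Hence $z_n'-z_n=o(t_n)$, so that $h_n'-k_n\to h$, and $F(z_n')-F(z_n)=o(t_n^2)$. Since $\|DF-A\|=O(t_n)$ on the segment $[z_n,z_n']$, it follows that $A(z_n'-z_n)=o(t_n^2)$. Together with $\|Ak_n\|\le t_n^2$, this gives $A(h_n'-h_n)=o(t_n)$. As $h^*\in A^*X^*$, the last two terms of (13) tend to $0$.

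In (c) we have $2\rho_n/t_n^2\to\|w-Q(h)\|$ and $t_n\|h_n'-h_n\|\le\kappa\rho_n$, and (13) gives the result. $\square$

We can now state the main result.

**Theorem 4.3.** *Let $\Lambda\neq\emptyset$. Assume (P) and one of (R1), (R2), (R3), or more generally (P) and (S).*

(a) *The strong epilimit of $\Delta_tf$ exists and equals*
$$f''_{y,h^*}(h)=\sup_{v^*\in\Lambda}\ \big\{g''_{x,v^*}(DF(y)h)+\langle v^*,D^2F(y)hh\rangle\big\}.\tag{14}$$
*Under (1) or (R3), the supremum is attained.*

(b) *If (W) holds and, for every $h$, the supremum is unchanged when $\Lambda$ is replaced by $\Lambda^+$, then $f$ is twice pseudo-differentiable.*

(c) *Suppose that $Y$ is reflexive, $F$ is compact and (R1) holds. If $\Lambda^+\ne\emptyset$, the weak epilimit of $\Delta_tf$ exists and equals*
$$\max_{v^*\in\Lambda^+}\ \big\{g''_{x,v^*}(DF(y)h)+\langle v^*,D^2F(y)hh\rangle\big\}.\tag{15}$$
*If $\Lambda^+=\emptyset$, then for all $t_n\downarrow0$ and $r\in\mathbb R$ there is $h_n\rightharpoonup0$ with $\limsup\Delta_{t_n}f(h_n)\le r$. Consequently, $f$ is twice pseudo-differentiable if and only if, for every $h$, the supremum in (14) is attained at a Legendre multiplier.*

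*Proof.* By Theorem 3.3, (S) holds. Fix $h$ and $t_n\downarrow0$.

(a) By (12), the right side of (14) is $\psi(Q(h))$. The two requirements for a strong epilimit are then (3) and Proposition 4.2(a).

Suppose that (S) holds linearly. If $\psi\equiv+\infty$, every multiplier attains the supremum, by (11). Otherwise, (3) and Proposition 4.2(c) give
$$\psi(Q(h))\le\psi(w)+\kappa(1+\|h^*\|)\|w-Q(h)\|\qquad(w\in X).$$
So $\psi$ is finite at $Q(h)$ and has a subgradient $v^*$ there. By Proposition 4.1, $v^*\in\Lambda$ and $L(h,v^*)=\psi(Q(h))$.

(b) If $h_n\rightharpoonup h$, (3) gives $\liminf\Delta_{t_n}f(h_n)\ge L(h,v^*)$ for every $v^*\in\Lambda^+$. So (14) is also the weak epilimit, and it vanishes at $0$.

(c) By Proposition 3.2(c), (W) holds, and so
$$\liminf\Delta_{t_n}f(h_n)\ge\sup_{v^*\in\Lambda^+}L(h,v^*)\quad\text{whenever }h_n\rightharpoonup h.\tag{16}$$
If $\psi\equiv+\infty$ and $\Lambda^+\ne\emptyset$, the right side is $+\infty$ by (11), and (15) holds at $h$. Suppose now that $\psi(w_0)<\infty$ for some $w_0$, which is always the case when $h=0$. Consider the convex function
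$$p(w)=\inf_{q\in K}\psi(w+q).$$
By (R1) and (10), $p<+\infty$ everywhere.

Let us show that $p$ is bounded above on $w_0+B_X$. By (5) and successive approximation, each $w\in B_X$ can be written as
$$w=\sum_{i\ge0}4^{-i}\big[\sigma_i(c_i-x)-Ab_i-q_i\big],$$
with data as in the definition of $D_M$. By Proposition 3.2(a), $4^{-i}q_i\in K_{2^{-i}M}$, and $q=\sum4^{-i}q_i$ belongs to $K_{2M}$. The partial sums of $\sum4^{-i}[\sigma_i(c_i-x)-Ab_i]$ tend to $w+q$. Applying (10) term by term, and then lower semicontinuity, we obtain
$$p(w_0+w)\le\psi(w_0+w+q)\le\psi(w_0)+\tfrac43M(M+\|h^*\|).$$
Hence either $p\equiv-\infty$, or $p$ is finite and continuous.

In the second case $p$ has a subgradient $v^*$ at $Q(h)$, so that
$$\psi(w)\ge p(w-q)\ge p(Q(h))+\langle v^*,w-q-Q(h)\rangle\qquad(w\in X,\ q\in K).$$
Taking $q=0$ and using Proposition 4.1, we get $v^*\in\Lambda$ and $L(h,v^*)\ge p(Q(h))$. Taking $w=w_0$ shows that $v^*$ is nonnegative on the cone $K$. By Proposition 3.2(c), $v^*\in\Lambda^+$.

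If $\Lambda^+=\emptyset$, we must therefore have $p\equiv-\infty$, and Proposition 4.2(b) with $h=0$ gives the assertion. If $\Lambda^+\ne\emptyset$, (16) and Proposition 4.2(b) give $p(Q(h))\ge\sup_{\Lambda^+}L(h,\cdot)>-\infty$. We are then in the second case, and $p(Q(h))=\max_{\Lambda^+}L(h,\cdot)$. Now (16) and Proposition 4.2(b) are the two requirements for the weak epilimit (15). The last assertion follows by comparing (14) and (15). $\square$

*Remark.* Parts (a) and (b) contain Theorem 2.1. Its hypothesis with $v=0$ gives (W), and weak continuity gives $\Lambda^+=\Lambda$. If $g''_{x,v^*}(Ah)<\infty$, then $v^*$ maximizes $\langle\cdot,Ah\rangle$ on $\partial g(x)$, because $\Delta_t^{v^*}g\ge\frac2t\langle u^*-v^*,\cdot\rangle$ for $u^*\in\partial g(x)$. So (2) gives (P) with $h_n=h$ and $w_n=0$. We do not extend the companion formula [7, (29)] in terms of parabolic derivatives, which can fail under (P); see Example 3.

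*Remark.* Part (a) contains the chain rule for second subderivatives of [15]. By [15, Proposition 3.6], parabolic regularity means that a finite value $g''_{x,v^*}(v)$ is the minimum over $w$ of the parabolic subderivative minus $\langle v^*,w\rangle$. Parabolic epi-differentiability supplies a recovery sequence $w_n\to w$ for every $t_n\downarrow0$. This is (P) with $h_n=h$. Under (R3), our proof of (a) only uses that $F$ is twice differentiable at $y$, as in [15].

*Remark.* The limits (14) and (15) may differ. Let $H$ be an infinite dimensional Hilbert space, and take $y=0$, $h^*=0$. For $g=|\cdot|$ and $F(z_1,z_2)=\|z_1\|^2-\|z_2\|^2$ on $H\times H$, they are $2f$ and $0$. Also, compactness cannot simply be omitted from (c). For $g(u,a)=\|u\|^2+a$ on $H\times\mathbb R$ and $F(z)=(z,-\|z\|^2)$, we have $f=0$ near $0$ and $\Lambda^+=\emptyset$.

The next result shows how little room is left in (R1) and (R2).

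**Proposition 4.4.**

(a) *Let $Y$ be an infinite dimensional Hilbert space, let $\dim X<\infty$, and assume (P). Then (R1) holds if and only if (14) is valid for every $\mathcal C^2$ mapping $\tilde F$ with $\tilde F(y)=x$ and $D\tilde F(y)=A$ whose quadratic term $\tilde Q$ differs from $Q$ by a sequentially weakly continuous mapping.*

(b) *For every $d\ge2$, formula (14) can fail if the subspaces in (R2) are only required to have dimension $d-1$.*

*Proof.* (a) By Proposition 3.2(b), $K$ is here the set of limits of $Q(k_n)$ along weakly null sequences. It is thus the same for all such $\tilde F$, and Theorem 4.3(a) gives one implication.

If (R1) fails, separation gives a nonzero $u^*\in N_C(x)\cap\ker A^*$ which is nonnegative on $K$. Write $\langle u^*,Q(h)\rangle=(Th|h)$ with $T=T^+-T^-$ selfadjoint. This form is sequentially weakly l.s.c. by Proposition 3.2(c). So for each $\varepsilon>0$ the spectral subspace of $T$ for $(-\infty,-\varepsilon]$ is finite dimensional, and $T^-$ is compact.

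Choose $e\in X$ with $\langle u^*,e\rangle=1$ and a unit vector $h_0\in\ker A$. Let $\bar h=h-(h|h_0)h_0$, and put
$$\tilde Q(h)=Q(\bar h)+(T^-\bar h|\bar h)\,e,\qquad\tilde F(y+h)=x+Ah+\tfrac12\tilde Q(h)+(h|h_0)^4e .$$
This mapping is admissible, and $\langle u^*,\tilde F(y+h)-x\rangle\ge(h|h_0)^4$. Thus $\tilde F(y+h)\notin C$ when $(h|h_0)\ne0$, and the quotients are $+\infty$ near $h_0$. But (14) predicts the value $0$, since $Ah_0=0$ and $\tilde Q(h_0)=0$.

(b) Let $g=\chi_{\{0\}}$ on $\mathbb R^d$, $y=0$ and $h^*=0$. Put
$$F(a,b)=ba+b_{11}^3e_d,$$
where $a\in\mathbb R^{d-1}$, $b$ is a $d\times(d-1)$ matrix, and $e_d$ is the last basis vector. Then $A=0$, so (P) holds. For $u^*\ne0$, the form $\langle u^*,Q(\cdot)\rangle$ is negative definite on the $(d-1)$-dimensional space of pairs $(a,-u^*a^{\mathsf T})$.

Let $h=(0,b_0)$, where $b_0$ is the matrix of the inclusion $\mathbb R^{d-1}\to\mathbb R^d$. Formula (14) predicts the value $0$ at $h$. However, $F(ta,tb)\neq0$ for $t>0$ and $(a,b)$ near $h$. Indeed, its first $d-1$ coordinates vanish only if $a=0$, and then the last one is $t^3b_{11}^3\ne0$. $\square$

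We finally show that (P) reaches beyond parabolic regularity. The result covers $L^1$ norms with pointwise bounds. The truncation in its proof is the one familiar from polyhedric sets; see [20] for the corresponding optimality conditions.

**Proposition 4.5.** *Let $X=L^2(\Omega;\mathbb R^m)$ over a complete finite measure space, and let the closed proper function $g$ have the form $g(u)=\int\ell(s,u(s))\,ds$, where $\ell$ is a normal integrand with $\ell(s,\cdot)$ polyhedral convex. If $AY$ has finite codimension, then (P) and (W) hold.*

*Proof.* Let $v^*\in\partial g(x)$. Interchanging minimization and integration [19, Theorem 14.60] shows that, for almost every $s$,
$$\phi(s,\xi):=\ell(s,x(s)+\xi)-\ell(s,x(s))-v^*(s)\cdot\xi\ge0\quad\text{for all }\xi .$$
Let $\phi'(s,\cdot)$ be the directional derivative of $\phi(s,\cdot)$ at $0$. It is closed and sublinear, $0\le\phi'\le\phi$, and the two agree near $\xi=0$. The function $\pi(v)=\int\phi'(s,v(s))\,ds$ is closed and convex, and $\Delta_t^{v^*}g\ge2\pi/t$.

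Let $\pi(v)=0$. The sets $\Omega_j=\{s:\phi(s,v(s)/j)=0\}$ increase to $\Omega$ up to a null set, and
$$\Delta_t^{v^*}g(\theta v)=0\quad\text{if }0\le\theta\le2\cdot1_{\Omega_j}\text{ and }t\le1/(2j).\tag{17}$$
Hence $\Delta_t^{v^*}g$ Mosco converges to $\chi_{\{\pi=0\}}$, which gives (W).

Suppose also that $v=Ah$, and let $\Pi$ be the quotient map onto $X/AY$. The subspaces $\{\Pi(\theta v):\theta\in L^\infty(\Omega_j)\}$ increase, so they are constant from some $j_0$ on. Since $\Pi(1_{\Omega_j}v)\to\Pi v=0$, we can write $\Pi(1_{\Omega_j}v)=\Pi(\theta_jv)$ with $\theta_j\to0$ in $L^\infty(\Omega_{j_0})$. The vectors $(1_{\Omega_j}-\theta_j)v$ lie in the closed space $AY$ and tend to $v$, so they equal $Ah_j$ with $h_j\to h$. Letting $j=j(n)$ tend to infinity slowly, (17) gives (P) with $w_n=0$. $\square$

**Example 3.** Let $g$ be the indicator of the nonnegative cone $C$ of $L^2(0,1)$, and let $x=1$, $v^*=0$, $v(s)=-s^{-1/3}$. Then $g''_{x,0}(v)=0$, while $\operatorname{dist}(x+tv,C)=t^{3/2}$ for $t\le1$. So the parabolic derivative in the direction $v$ is identically $+\infty$. Both (2) and parabolic regularity fail, yet Proposition 4.5 applies.

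## 5. OPTIMALITY CONDITIONS

The sufficient condition in [7, Theorem 5.1] is finite dimensional. Formula (15) leads to a characterization of quadratic growth in Hilbert space, in which the customary Legendre hypothesis is also necessary. The necessary condition below is of Milyutin's type [13, 2]. We take $h^*=0$ and no longer assume $\Lambda\ne\emptyset$.

**Theorem 5.1.** *Let $Y$ be reflexive and $F$ compact, and assume (R1) and (P).*

(a) *If $y$ is a local minimum of $f$, then $\Lambda^+\ne\emptyset$ and $\max_{\Lambda^+}L(h,\cdot)\ge0$ for all $h$.*

(b) *Let $Y$ be a Hilbert space. There is $\varepsilon>0$ with $f(z)\ge f(y)+\varepsilon\|z-y\|^2$ near $y$ if and only if both of the following hold:*

  (i) *some $v^*\in\Lambda$ satisfies $\liminf\langle v^*,Q(k_n)\rangle>0$ for every weakly null sequence of unit vectors $k_n$;*

  (ii) *for every $h\ne0$ there is $v^*\in\Lambda^+$ with $L(h,v^*)>0$.*

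*Proof.* (a) For $c\in C$ and $b\in Y$, apply (S) to $z=y+tb$ and $u=x+t(c-x)$. Using $f(z')\ge g(x)$ and convexity, and letting $t\downarrow0$, we get
$$g(c)-g(x)+\kappa\|c-x-Ab\|\ge0 .$$
So $x$ minimizes $g+\kappa\operatorname{dist}(\cdot-x,AY)$, and the subdifferential sum rule gives $\Lambda\ne\emptyset$. Along any bounded sequence, the quotients $\Delta_{t_n}f$ are eventually nonnegative. The conclusion follows from Theorem 4.3(c).

(b) Assume the growth condition, and put
$$\tilde g(u,a)=g(u)+a,\qquad\tilde F(z)=\big(F(z),-\varepsilon\|z-y\|^2\big).$$
The mapping $\tilde F$ is compact, the multipliers are the pairs $(v^*,1)$ with $v^*\in\Lambda$, and (P) is inherited. So is (R1): the domain of $\tilde g$ is $C\times\mathbb R$, and passing to a subnet lifts each $q\in K$ to the oscillation cone of $\tilde F$. By (a), for each $h$ there is $v^*\in\Lambda$ such that $\langle v^*,Q(\cdot)\rangle-2\varepsilon\|\cdot\|^2$ is sequentially weakly l.s.c. and $L(h,v^*)\ge2\varepsilon\|h\|^2$. This proves (i) and (ii).

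Conversely, if growth fails, there are $t_n\downarrow0$ and unit vectors $h_n\rightharpoonup h$ with $\limsup\Delta_{t_n}f(h_n)\le0$. By (3) and (ii), $h=0$. Then (3) contradicts (i). $\square$
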